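# The Base-Matroid and the Inverse Matroid Problem: Randomized Algorithms with Subquadratic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dell'Amico, Maffioli and Malucelli solve the base-matroid optimization problem and the $\ell_1$ inverse matroid problem in $O(mn+n^3+m\varphi)$ time. Here $m$ is the number of elements, $n$ is the rank and $\varphi$ is the time needed to list a fundamental circuit. We solve both problems, for arbitrary real weights, by a Las Vegas word-RAM algorithm with expected time $O(m\varphi+n^2/2^{(\log n)^{1/50}})$. Hence, unless the circuits can be listed very quickly, solving the problems costs no more than listing them. The main step is an algorithm for vertex-weighted bipartite matching whose expected time is linear in the number of edges at every density above $2^{-(\log n)^{1/50}}$.

**Key words:** Matroids, Inverse Optimization, Bipartite Matching

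## 1 Introduction

We study the cost of making a given base of a matroid optimal. Let $M$ be a matroid of rank $n\ge2$ on a set $E$ of $m$ elements with real weights $c$, and let $B$ be a base. The *inverse matroid problem* asks for weights $w$ that make $B$ a base of maximum weight and minimize $\sum_e|w_e-c_e|$. Dell'Amico, Maffioli and Malucelli [8] reduce it to finding an optimal base of a second matroid $M_B$, the *base-matroid*. They solve both problems in $O(mn+n^3+m\varphi)$ time, where $\varphi$ is the time needed to list a fundamental circuit of $B$. This is the result that we improve.

Both problems are matching problems on the graph of the fundamental circuits (see also [2]), so later flow algorithms apply. For a graph with $N$ edges and $m$ vertices they take $(N+m)^{1+o(1)}$ time [5, 7], $\tilde O(N+m^{3/2})$ time [6] and, most recently, $(N+m)\log^{O(1)}m$ expected time [12]. A combinatorial $\tilde O(m^2)$ algorithm is known for the unweighted case [3]. Each of these bounds exceeds the input size by an unbounded factor, and graph compression [9] shortens the input by at most one logarithm.

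We replace $mn+n^3$ by a term smaller than $n^2/\log^kn$ for every fixed $k$, at the price of randomization. When $m\varphi\ge n^2/2^{(\log n)^{1/50}}$, the expected time on a word RAM is $O(m\varphi)$. It is thus linear in the time needed to list the circuits, even when their incidence matrix is mostly zero. Section 2 states the results, Section 3 gives the matching algorithm, and Section 4 returns to matroids.

Several ingredients come from earlier work. We use dual descent with a power barrier, and its data structure, from [5, 7]. Edges are discovered during a dual search as in [4], rectangles are replaced by stars as in [9], and sparse rectangles are listed once and remembered as in [11]. We also use packed sorting [1] and the sampling lemma of [10]. The saving comes from a potential under which each edge changes its star only $o(\log n)$ times, so that moving many edges per machine word makes the total work linear.

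## 2 Base-matroids and matchings

For $e\notin B$ let $\gamma(e)\cup\{e\}$ be the fundamental circuit of $e$, with $\gamma(e)\subseteq B$. For $e\in B$ put $\gamma(e)=\{e\}$.

**Definition 2.1** ([8]) *A set $S$ is independent in $M_B$ if $|S\cap K|$ is at most the rank of $K$ for every closed set $K$ of $M$ that is spanned by $K\cap B$. A* base-mapping *of $S$ is an injection $a:S\to B$ with $a(e)\in\gamma(e)$.*

These closed sets are the sets $\{e:\gamma(e)\subseteq B'\}$ with $B'\subseteq B$, and they have rank $|B'|$. By Hall's theorem, $S$ is independent exactly when it has a base-mapping [8, Theorem 3.1].

Consider the bipartite graph with *rows* $E\setminus B$, *columns* $B$, and an edge $uv$ of weight $c_u-c_v$ whenever $v\in\gamma(u)$. Given a matching, its rows and the unmatched columns form a base of $M_B$, whose weight is $c(B)$ plus the weight of the matching. Every base arises in this way.

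We work on a RAM with words of $\Theta(\log m)$ bits, where a random word and a comparison of two weights cost one unit. Logarithms are binary. Since $\varphi$ includes writing the circuit, $\varphi\ge\max(1,|\gamma(e)|)$ when circuits are lists.

**Theorem 2.1** *There are Las Vegas algorithms that find an optimal base of $M_B$, a base-mapping of it, and an optimal solution of the inverse matroid problem, in each of the following expected times:*

*(a) $O\big(m\varphi+n^2/2^{(\log n)^{1/50}}\big)$, if the circuits are given as lists;*

*(b) $O(m\varphi\log n+n^{2-\varepsilon})$ for an absolute constant $\varepsilon>0$, if the circuits are given as lists;*

*(c) $O\big(m\varphi+mn/(\log n)^{1/23}\big)$, if each circuit is produced in time $\varphi$ as a bit vector packed into words.*

The proof is postponed to Section 4. It rests on the square case.

**Theorem 2.2** *Let a bipartite graph have $n$ rows, $n$ columns, $N$ edges and distinct vertex weights in $\{1,\dots,2n\}$. A matching that maximizes $\sum(c_u-c_v)$ can be found by a Las Vegas algorithm in expected time*

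*(a) $O\big(N+n^2/2^{(\log n)^{1/45}}\big)$ from adjacency lists;*

*(b) $O(N\log n+n^{2-\varepsilon'})$ from adjacency lists, for an absolute constant $\varepsilon'>0$;*

*(c) $O\big(n^2/(\log n)^{1/23}\big)$ from a packed adjacency matrix.*

If every row is heavier than every column, this matching has maximum cardinality.

## 3 An algorithm for the matching problem

Let $U$, $V$ and $L$ be the sets of rows, columns and edges. The algorithm has a parameter $\kappa$ with $\kappa_0\le\kappa\le(\log n)^{1/22}$, and we put
$$\beta=\kappa^{-22/7},\qquad \eta=200\beta,\qquad \theta=\beta^2,\qquad \rho=n^{-2\eta},\qquad \xi=n^{-2/5}.$$
All implied constants are absolute, and all estimates hold once the constant $\kappa_0$ is large enough. Instances too small to admit such a $\kappa$ have bounded size.

We use two consequences of these choices. First, $\kappa^3\eta$ is arbitrarily small. Second, $n^\beta\ge2^{(\log n)^{6/7}}$ exceeds any fixed power of $e^\kappa$, of $1/\beta$ and of $2^{(\log n)^{5/6}\log\log n}$.

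### 3.1 Linear Programming formulation and cells

Divide the weights by the power of two $D\in(2n,4n]$. For $H\subseteq L$ let $\mu(H)$ be the maximum weight of a matching in $H$. Call $w$ *feasible for $H$* if
$$0\le w_u\le c_u\ \ (u\in U),\qquad c_v\le w_v\le1\ \ (v\in V),\qquad w_u\le w_v\ \ (uv\in H).\tag{1}$$
By Egerváry's duality theorem, $\mu(H)$ is the minimum, over the feasible $w$, of
$$d(w)=\sum_{u\in U}(c_u-w_u)+\sum_{v\in V}(w_v-c_v).$$
(The bounds $0$ and $1$ can be imposed by truncation.) We shall find a small set $H$ and a vector $w$ feasible for $L$ with $d(w)<\mu(H)+1/D$. This forces $\mu(H)=\mu(L)$.

Let $\pi_1\in[n^{-\eta},2n^{-\eta})$ and $\pi_0\in[n^{-1/2},2n^{-1/2})$ be powers of two. Put each edge in $H_1$ independently with probability $\pi_1$, and each edge of $H_1$ in $H_0$ with probability $\pi_0/\pi_1$. A *rectangle* is a set $P\times Q\subseteq U\times V$, and its rows and columns are its *lines*.

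**Property 3.1** *With probability $1-o(1)$ we have $|H_i|\le2\pi_in^2$ for $i=0,1$, and:*

*(i) a rectangle containing no edge of $H_0$ contains at most $2n^{3/2}$ edges;*

*(ii) if $W=C\setminus C'$ for rectangles $C'\subseteq C$, and $|W\cap H_1|\le\rho|W|$, then $|W\cap L|\le2n^{-\eta}|W|+24n^{1+\eta}$.*

**Proof.** The sizes follow from Chernoff's bound. There are $4^n$ rectangles, and each violates (i) with probability at most $e^{-2n}$. There are at most $9^n$ sets $W$. If one has more edges than (ii) allows, then the mean of $|W\cap H_1|$ is at least $\max(24n,2\rho|W|)$. So it violates (ii) with probability at most $e^{-3n}$. □

We assume these conclusions from now on.

**Definition 3.1** *A* piece *is a rectangle $C=P\times Q$ with an integer* generation *$g\ge0$ and a* centre *$z$ such that $w_u<z<w_v$ for all $u\in P$ and $v\in Q$. Put*
$$h(C)=\frac1{|P|}\sum_{u\in P}\frac1{z-w_u}+\frac1{|Q|}\sum_{v\in Q}\frac1{w_v-z},\qquad 
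\Psi(C)=\frac{|C|}{\theta}\left(\frac{n^{1.9}e^{\kappa g}}{|C|}\right)^{\eta}h(C)^\beta,$$
*and $\Psi(\emptyset)=0$. The piece is* large *if $|C|\ge n^{1.9}e^{\kappa g}$. It is a* cell *if it is large and at least a fraction $\rho$ of the positions of each line belong to $H_1$.*

The algorithm keeps a set $X$ of *explicit* edges, a vector $w$ that satisfies (1) strictly for $X$, and disjoint cells that cover $L\setminus X$. Thus $w$ is always feasible for $L$. There are at most $n^{0.1}$ cells, each has generation $O(\log n/\kappa)$, and $h>2$ for every piece.

**Property 3.2** *Let $C$ be a piece.*

*(i) If a piece $C'\subseteq C$ has the same centre and generation and $|C'|=\alpha|C|$, then $\Psi(C')\le\alpha^{1-2\eta}\Psi(C)$.*

*(ii) If $C$ is large, then $\Psi(C)\ge n^{1.9}h(C)^\beta$.*

*(iii) If $C$ is not large, then $\Psi(C)\ge\theta^{-1}\sum_{(u,v)\in C}(w_v-w_u)^{-\theta}$.*

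**Proof.** The number $|C|h(C)$ is the sum of $1/(z-w_u)+1/(w_v-z)$ over $(u,v)\in C$. Hence $h(C')\le h(C)/\alpha$, which gives (i). Part (ii) is immediate. By Jensen's inequality the sum in (iii) is at most $|C|h(C)^\theta\le|C|h(C)^\beta$. □

### 3.2 General properties of cells

Fix a cell $C=P\times Q$ and write $h=h(C)$ and $\Psi=\Psi(C)$. Put $r_u=1/(h(z-w_u))$ and $r_v=1/(h(w_v-z))$. For $P'\subseteq P$ let
$$\alpha(P')=\frac{|P'|}{|P|},\qquad R(P')=\frac1{|P|}\sum_{u\in P'}r_u,\qquad F(P')=\frac1{|P|}\sum_{u\in P'}r_u^2.$$
Everything said about rows applies symmetrically to columns. Since $R(P)+R(Q)=1$, the number $T=\max(F(P),F(Q))$ is at least $1/4$.

A *split along $P'$* replaces $C$ by two pieces. The first is $C_0=(P\setminus P')\times Q$, with the old centre and generation. The second is a piece $C_1\subseteq P'\times Q$ of generation $g+1$. The *gain* of the split is $\Psi-\Psi(C_0)-\Psi(C_1)$. With $\alpha=\alpha(P')$, Property 3.2(i) gives
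$$\Psi(C_0)\le(1-(1-2\eta)\alpha)\Psi.\tag{2}$$

**Definition 3.2** *A nonempty set $P'$ with $\alpha(P')=\alpha$ is* close *if $R(P')\ge3000(\kappa\alpha+\alpha^{2/3})$. It is* distant *if $\alpha\ge\rho/2$ and $r_u\le(\alpha e^{-2\kappa})^{200}$ for all $u\in P'$. The cell is* balanced *if it has no close or distant set of rows or of columns.*

Such a set can be found, if there is one, by sorting the values $r_u$.

**Property 3.3** *Along a close or distant set $P'$ there is a split with $C_1=P'\times Q$ and gain at least $\eta n^{-2/3}\Psi$.*

**Proof.** Suppose that $P'$ is close, and keep the centre. We have $|C_0|h(C_0)\le(1-R(P'))|C|h$. By the weighted arithmetic-geometric mean inequality,
$$\Psi(C_0)/\Psi\le(1-\alpha)^{1-2\eta}(1-R(P'))^\beta\le1-(1-2\eta)\alpha-\beta R(P').$$
Bernoulli's inequality gives $\alpha^{-2\eta}\le1+6\eta\alpha^{-1/3}$, so
$$\Psi(C_1)/\Psi\le e^{\kappa\eta}\alpha^{1-2\eta}\le\alpha(1+2\kappa\eta+12\eta\alpha^{-1/3}).$$
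As $\beta R(P')\ge15\eta(\kappa\alpha+\alpha^{2/3})$, the gain is at least $\eta\alpha^{2/3}\Psi\ge\eta n^{-2/3}\Psi$.

Suppose that $P'$ is distant, and put $r_0=(\alpha e^{-2\kappa})^{200}$. Lower the centre of $C_1$ by a power of two between $1/(4hr_0)$ and $1/(2hr_0)$. Every line of $C_1$ is then at distance at least $1/(4hr_0)$ from the centre, so $h(C_1)\le8r_0h$. Therefore
$$\Psi(C_1)/\Psi\le e^{\kappa\eta}\alpha^{1-\eta}(8r_0)^\beta=\alpha8^\beta e^{-\kappa\eta}\le\alpha(1-3\eta).$$
By (2) the gain is at least $\eta\alpha\Psi\ge\eta\rho\Psi/2$. □

**Property 3.4** *In a balanced cell, every $P'$ with $\alpha(P')=\alpha$ satisfies $F(P')=O(\kappa^2\alpha+\alpha^{1/3})$. If $\alpha\ge\rho$, then also $F(P')\ge(\alpha e^{-3\kappa})^{401}$.*

**Proof.** The $i$ rows with the largest $r_u$ do not form a close set. So the $i$-th largest value is at most $3000(\kappa+(i/|P|)^{-1/3})$. Squaring and summing over $i\le\alpha|P|$ gives the upper bound.

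For the lower bound, at least half of the rows of $P'$ have $r_u>(\alpha e^{-2\kappa}/2)^{200}$, since otherwise the others would form a distant set. □

**Definition 3.3** *An* obstacle *is a rectangle $P'\times Q'\subseteq C$ containing no edge of $H_0$, with $\alpha(P'),\alpha(Q')\le1-\rho$ and $F(P')+F(Q')\ge T-4\xi$.*

**Property 3.5** *An obstacle in a balanced cell has $\alpha(P'),\alpha(Q')\ge n^{-O(\beta)}$. If, say, $F(P')\le F(Q')$, then the split along $P'$ with $C_1=P'\times(Q\setminus Q')$ and the old centre has gain at least $n^{-O(\beta)}\Psi$.*

**Proof.** Put $\alpha=\alpha(P')$ and $\nu=1-\alpha(Q')\ge\rho$. Since $F(Q')\ge1/10$, Property 3.4 gives $1-\nu=\Omega(\kappa^{-2})$. It also gives
$$O(\kappa^2\alpha^{1/3})\ge F(P')\ge F(Q\setminus Q')-4\xi\ge\tfrac12(\nu e^{-3\kappa})^{401},$$
where we used $(\rho e^{-3\kappa})^{401}=n^{-O(\beta)}\ge8\xi$. Hence $\alpha\ge(\nu e^{-4\kappa})^{1203}\ge n^{-O(\beta)}$. By Property 3.2(i),
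$$\frac{\Psi(C_1)}{\alpha\Psi}\le e^{\kappa\eta}\alpha^{-2\eta}\nu^{1-2\eta}\le e^{O(\kappa\eta)}\nu^{1/2}\le\exp\big(O(\kappa\eta)-\Omega(\kappa^{-2})\big)\le1-3\eta,$$
because $\kappa^3\eta$ is small. By (2) the gain is at least $\eta\alpha\Psi$. □

### 3.3 The potential

Form a network whose nodes are $U\cup V$, the centres and a root of value $0$. It has one arc for each bound in (1) and one for each explicit edge. For each cell it also has *star arcs* for the inequalities $w_u\le z$ and $z\le w_v$. The slack $s_j$ of an arc $j$ is a difference of two node values plus a constant, and $0<s_j<1$.

Each cell stores a number $\sigma$, equal to an earlier value of $h$. Let $\tilde\Psi$ be the tangent at $\sigma$ to $\Psi$, regarded as a concave function of $h$:
$$\tilde\Psi=\Psi\cdot\big((1-\beta)(h/\sigma)^{-\beta}+\beta(h/\sigma)^{1-\beta}\big).$$
Then $\tilde\Psi\ge\Psi$, with equality at $h=\sigma$. Evaluating at $h/\sigma=1/2$ and $h/\sigma=2$, and using monotonicity on either side of $1$, we obtain
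$$\tilde\Psi\ge(1+\beta/10)\Psi\quad\text{if }h/\sigma\notin[1/2,2].\tag{3}$$

For a parameter $t\ge1$ define
$$\Phi=t\,(d(w)-\mu(L))+\sum_j\theta^{-1}s_j^{-\theta}+\sum_{\text{cells }C}\big(\tilde\Psi(C)+n^{-\eta/2}|C|\big).$$
All terms are nonnegative. We shall prove that $\Phi\le n^{2-2\beta}$ throughout. While this holds, there are at most $n^{2-2\beta}$ arcs and every slack is at least $n^{-2/\theta}$. Moreover $h\le n^{1/(10\beta)}$ in every cell, by Property 3.2(ii). A star arc has $1/s_j\le nh$, so
$$\theta^{-1}s^{-\theta}\le n^\beta\quad\text{whenever }s\ge1/(nh).\tag{4}$$

Since $\tilde\Psi$ is affine in $h$, we can write
$$\Phi=t\,d(w)+\sum_j\big(\lambda_j/s_j+\theta^{-1}s_j^{-\theta}\big)+\text{const},$$
where $\lambda_j=0$ except on star arcs. The star arc of a row $u$ has
$$\frac{\lambda_j}{s_j}=\frac{Yr_u}{|P|},\qquad\text{where }Y=\beta(h/\sigma)^{1-\beta}\Psi.\tag{5}$$
Put $f_j=\lambda_js_j^{-2}+s_j^{-1-\theta}$ and $\ell_j=\sqrt{f_j/s_j}$. Then $1/s_j\le\ell_j\le f_j$ and $|df_j/ds_j|\le2\ell_j^2$.

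For a change $\Delta$ of the node values, let $\Delta_j$ be the resulting change of $s_j$. The current point is *centred* if there are numbers $x_j$ such that
$$|x_j-f_j|\le\ell_j,\qquad t\,\nabla d\cdot\Delta=\sum_jx_j\Delta_j\quad\text{for all }\Delta.\tag{6}$$
In particular $0\le x_j\le2f_j$. We reach centred points with the following data structure.

**Theorem 3.1** ([5, Definition 5.2 and Theorem 5.4]) *Consider an undirected graph with at most $n^2$ edges, capacities $\tilde\ell_j>0$, node values $y$ and a node vector $\mathbf g$ of sum zero, all with polylogarithmically many bits. Write $\|\Delta\|=\sum_j\tilde\ell_j|\Delta_j|$, and fix $\tau>0$. For some $\Lambda=2^{O((\log n)^{5/6}\log\log n)}$, a deterministic data structure supports the following operations in amortized time $\Lambda$:*

- *inserting or deleting an edge;*
- *moving an amount between two entries of $\mathbf g$;*
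- *reading an entry of $y$;*
- *toggling, as described next.*

*After each update it returns $p\le0\le q$ such that the incidence vector $\chi$ of an implicit node set satisfies*
$$\mathbf g\cdot\chi=p,\qquad\|\chi\|\le q,\qquad p/q\le\Lambda^{-1}\min_\Delta\mathbf g\cdot\Delta/\|\Delta\|.$$
*A toggle with step $\delta\le1/q$ adds $\delta\chi$ to $y$, up to a common shift. It reports every edge $j$ across which the difference of $y$ has changed by at least $\tau/\tilde\ell_j$ since $j$ was inserted or last reported. In $k$ toggles at most $k\Lambda/\tau$ edges are reported.*

The same paper computes minimum-cost flows with polynomially bounded integer data in time $\Lambda$ per arc.

**Property 3.6** *A centred point can be reached without increasing $\Phi$. Over a whole run, the time spent on this is $\Lambda^{O(1)}$ times the sum of the following: the total decrease of $\Phi$, the number of arcs inserted, deleted or modified, and $n$ for each value of $t$.*

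**Proof.** Take $\tau=1/(100\Lambda)$. When an arc is inserted, modified or reported, record its slack $\bar s_j$. Reinsert it with a rounded capacity $\tilde\ell_j\in[\ell_j,2\ell_j]$, and record a rounded value $\tilde f_j$ within $\tau\tilde\ell_j$ of $f_j$. Maintain $\mathbf g$ so that $\mathbf g\cdot\Delta=t\nabla d\cdot\Delta-\sum_j\tilde f_j\Delta_j$. Nodes for future centres are reserved at the start and tied to the root by pendant edges, which do not affect the ratios.

Whenever $\tilde\ell_j|s_j-\bar s_j|\le2\tau$, the slack is within ten percent of $\bar s_j$. Hence $\tilde\ell_j\le3\ell_j$ and $|df_j/ds_j|\le3\tilde\ell_j^2$, so $|f_j-\tilde f_j|\le7\tau\tilde\ell_j$. This gives
$$|\nabla\Phi\cdot\Delta-\mathbf g\cdot\Delta|\le7\tau\|\Delta\|.\tag{7}$$

While $p/q\le-14\tau$, toggle with a power of two $\delta\in[\tau/(2q),\tau/q]$. Inequality (7) holds along the whole step, so the slacks stay positive and $\Phi$ drops by at least $3\tau^2$. This gives the time bound.

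When the loop stops, every $\Delta$ satisfies
$$\nabla\Phi\cdot\Delta\ge-(14\Lambda+7)\tau\|\Delta\|\ge-\sum_j\ell_j|\Delta_j|.$$
By linear programming duality, $\nabla\Phi\cdot\Delta=\sum_je_j\Delta_j$ for some numbers $e_j$ with $|e_j|\le\ell_j$. Take $x_j=f_j+e_j$. □

We need a way to find obstacles. To *try* a position $(u,v)$ of a cell, first remove the $H_1$-neighbours of $u$ and of $v$. Among the rectangles $P'\times Q'$ of the remaining lines that contain no edge of $H_0$, find one that maximizes $F(P')+F(Q')$. This is one minimum cut computation on $H_0$. By Definition 3.1, the result is an obstacle as soon as its value is at least $T-4\xi$.

**Property 3.7** *Suppose that the point is centred, and that every cell is balanced and has $h/\sigma\in[1/2,2]$. Then at least one of the following holds:*

*(i) in some cell, trying a uniformly random position finds an obstacle with probability at least $n^{-O(\beta)}$;*

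*(ii) $t\,(d(w)-\mu(X\cup H_1))\le4\beta\Phi$.*

**Proof.** In a cell write $x_u$ and $x_v$ for the values of $x$ on the star arcs. Moving only the centre in (6) gives $x(P)=x(Q)$. By (5) we have $\beta\Psi/2\le Y\le2\beta\Psi$. By (4), (5) and (6),
$$\Big|\frac{x_u}{Yh}-\frac{r_u^2}{|P|}\Big|\le\frac{2n^\beta r_u}{Y}+\frac{r_u^{3/2}}{\sqrt{Y|P|}}.$$
Property 3.4 shows that the mean of $r_u^{3/2}$ is $O(\kappa)$, and $Y\ge\beta n^{1.9}/2$. So these errors sum to at most $n^{-0.45+O(\beta)}\le\xi$ over the rows, and likewise over the columns.

Call the cell *routable* if some nonnegative flow on $H_1\cap C$ has row sums $x_u$ and column sums $x_v$. Suppose that a cell is not routable. By the supply-demand theorem, some rectangle $P'\times Q'$ without edges of $H_1$ has $x(P')+x(Q')>x(P)$. Both $P'$ and $Q'$ are nonempty, so each misses the $H_1$-neighbours of a line. Also $F(P')+F(Q')\ge T-3\xi$. Thus $P'\times Q'$ is an obstacle, and trying any of its positions succeeds. Property 3.5 now gives (i).

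Suppose instead that all cells are routable. Let $w^*$ be optimal for $X\cup H_1$, and let $s^*$ be its slacks, with arbitrary centres. The star arcs of a cell contribute $\sum_vx_vw^*_v-\sum_ux_uw^*_u$ to $\sum_jx_js_j^*$, and this is nonnegative by routability. Every other arc has $s_j^*\ge0$. By (6),
$$t(d(w)-d(w^*))=\sum_jx_j(s_j-s_j^*)\le2\sum_jf_js_j=2\sum_CY+2\sum_js_j^{-\theta}\le4\beta\Phi.\qquad□$$

### 3.4 The procedure

To *clean* a piece, repeatedly delete a line in which fewer than a fraction $\rho$ of the remaining positions belong to $H_1$. The edges in the deleted positions enter $X$. If what remains is large, it becomes a cell with $\sigma=h$. Otherwise its edges enter $X$ too. Both pieces of every split are cleaned, and the edges inside a removed obstacle enter $X$.

**Procedure** *Sparsify*

**step 0.** Set $t=1$, $X=\emptyset$, $w_u=1/(2D)$ and $w_v=1-1/(2D)$. Clean the piece $U\times V$ with centre $1/2$ and generation $0$.

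**step i.** Move to a centred point.

**step ii.** If a cell has $h/\sigma\notin[1/2,2]$, reset its $\sigma$ to $h$ and go to step i. Otherwise, if a cell is not balanced, split it by Property 3.3 and go to step i.

**step iii.** Try $\lceil n^{0.1}\rceil$ random positions in each cell. If an obstacle is found, split by Property 3.5 and go to step i.

**step iv.** If $t\ge n^3$, stop and return $H=X\cup H_1$. Otherwise double $t$ and go to step i.

All numbers are kept to polylogarithmically many bits. The tests need only relative accuracy $1/n$, for which the estimates above leave room.

**Property 3.8** *With probability $1-o(1)$ the procedure stops after at most $n^{0.8}$ splits and resets, with $|H|=O(n^{2-2\beta})$ and $d(w)<\mu(H)+1/D$. Apart from drawing $H_1$ and listing the edges that enter $X$, it takes $O(n^{2-\beta})$ time.*

**Proof.** We argue by induction along the run, so that (4) is available.

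*Splits and resets.* By (3), a reset lowers $\Phi$ by at least $\beta n^{1.9}/10$. Now consider a split. By Property 3.2(i) and (iii), each of its two pieces leaves either a cell or the explicit arcs of a remainder that is not large. In both cases the contribution is at most the value $\Psi$ of the piece. The remaining new terms are as follows, and by (4) each new arc costs at most $n^\beta$.

- There are at most $2n$ new star arcs.
- A set $W$ deleted in cleaning satisfies the hypothesis of Property 3.1(ii). Its edges cost at most $2n^{\beta-\eta}|W|+n^{1+O(\beta)}$. The first term is paid by the decrease $n^{-\eta/2}|W|$ of the last sum in $\Phi$.
- An obstacle contributes at most $2n^{3/2}$ edges.

By Properties 3.2(ii) and 3.3, a split in step ii therefore lowers $\Phi$ by at least $\eta n^{1.9-2/3}-n^{1+O(\beta)}\ge n^{1.2}$. By Property 3.5, a split in step iii lowers it by at least $n^{1.9-O(\beta)}$.

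*Growth.* The first piece has $h\le8$, so after step 0 we have $\Phi=O(\theta^{-1}n^{2-20\beta})\le n^{2-19.5\beta}$. If alternative (i) of Property 3.7 holds, step iii fails with probability at most $\exp(-n^{0.1-O(\beta)})$. We may therefore assume that (ii) holds at every execution of step iv.

Since $\mu(X\cup H_1)\le\mu(L)$, doubling $t$ multiplies $\Phi$ by at most $1+4\beta$. There are at most $3\log n+1$ doublings, and $(1+4\beta)^{3\log n+1}\le n^{17.5\beta}$. So the initial value of $\Phi$ plus all its increases is at most $n^{2-2\beta}$. This bounds both $\Phi$ and its total decrease.

It follows that there are at most $n^{0.8}$ splits and resets, and at most $n^{0.1+O(\beta)}$ executions of step iii. At the end $|X|\le\Phi$, and $d(w)-\mu(H)\le4\beta\Phi/n^3<1/D$.

*Time.* By Property 3.6, step i takes $n^{2-2\beta}\Lambda^{O(1)}$ time in all. One execution of step ii reads the node values and sorts the lines of all cells in $n^{1.1+O(\beta)}$ time. One execution of step iii takes $n^{0.2+1.5+O(\beta)}$ time. The totals are $n^{1.9+O(\beta)}$ and $n^{1.8+O(\beta)}$.

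For cleaning, each cell keeps its edges of $H_1$ in linked lists by row and by column, with the degrees in heaps. An edge is moved only when its generation increases. So cleaning takes $O(|H_1|\log^2n)$ time in all, plus $O(n)$ per split. □

### 3.5 An efficient implementation

It remains to list the edges that enter $X$. This is the only place where the edges outside $H_1$ are used.

Fix an integer $b$ with $1\le b\le\sqrt{\log n}$, and put $k=2^b$. Cut the columns of a rectangle into consecutive blocks of $k$. The *row form* of the rectangle has one list for each row and each block. The list holds the $b$-bit offsets of the row's neighbours in the block, packed into words. The *column form* is defined symmetrically.

**Claim 3.1** *For a rectangle $C$ with $e$ edges, either form can be converted into the other in time $O(eb^2/\log n+|C|/k+n)$.*

**Proof.** Treat each pair of a row block and a column block separately. Concatenate its at most $k$ lists, adding the row offset to each entry. Sort the resulting $2b$-bit keys by column offset, using $b$ stable partitions on one bit each. Then cut the result into at most $k$ lists and drop the column offsets.

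Each of these passes handles $\Theta(\log n/b)$ keys per lookup, in tables of size $O(\sqrt n)$ that are built once. A pair of blocks with $e'$ edges thus costs $O(k+e'b^2/\log n)$. There are at most $(|P|/k+1)(|Q|/k+1)$ pairs. □

**Property 3.9** *Given the row form of $U\times V$, all the edges entering $X$ can be listed in total time*
$$O\big(Nb^2/\kappa+n^2\log n/2^b+n^{2-\beta}\big).$$
*With ordinary adjacency lists the time is $O(N\log n/\kappa+n^{2-\beta})$.*

**Proof.** The first piece and every piece $C_1$ are stored in both forms when they are created. A piece $C_0$ inherits the storage of its parent, and we merely mark the lines that have left.

To *extract* a set of rows, take their lists from the stored row form and convert these to column form. Discard the unwanted columns, among them the marked ones, and convert back. Columns are extracted symmetrically.

A split needs $O(1)$ extractions and conversions. So does a cleaning, because the deleted positions form two rectangles. Edges that enter $X$ are unpacked in constant time each.

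Each line of a stored piece is extracted at most once. So a stored piece $C$ with $e$ edges causes $O(eb^2/\log n+|C|/k)$ work during its whole life, apart from $O(n)$ per split. The stored pieces of one generation are pairwise disjoint, and there are $O(\log n/\kappa)$ generations. Summing gives the first bound. With ordinary lists, a stored piece causes $O(e)$ work, which gives the second. □

### 3.6 Proof of Theorem 2.2

Run *Sparsify* and compute an optimal matching of $H$ by minimum-cost flow, in $O(n^{2-\beta})$ time. Accept it if its weight exceeds $d(w)-1/D$. The vector $w$ is feasible for $L$ whatever the random choices were, so an accepted matching is optimal. Restart if the matching is rejected, or if the time or the length of a number exceeds the bounds proved above. The expected number of runs is $O(1)$.

For (a), take $\kappa=(\log n)^{1/22}$ and $b=\lfloor\sqrt\kappa\rfloor$. The sample takes $O(N)$ time to draw, and radix sorting builds the row form in $O(N+n+n^2/k)$ time. Properties 3.8 and 3.9 give the bound $O(N+n^2\log n/2^b+n^{2-\beta})$, which is within (a).

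For (b), take $\kappa=\kappa_0$ and use ordinary lists.

For (c), take $\kappa=(\log n)^{1/22}$ and $b=\lceil2\log\log n\rceil$. Table lookups build the row form in $O(n^2b/\log n)$ time. To draw $H_1$, intersect each group of $\Theta(\log n)$ bits of the matrix with $\log(1/\pi_1)$ random words, stopping early if the result is zero. This takes $O(\log\log n)$ expected steps per group, plus the time to write $H_1$. The total is $O(n^2(\log\log n)^2/\kappa)$, which is within (c). □

## 4 Inverse matroid problem

Break ties among the weights by a fixed order, that is, by an infinitesimal perturbation. For $J\subseteq E\setminus B$ let $S(J)$ be the optimal base of the restriction of $M_B$ to $B\cup J$.

By the greedy algorithm, $S(J)$ depends only on the order of the weights. So if $|J|\le2n$, we may sort $B\cup J$, replace the weights by their ranks and add isolated vertices. Theorem 2.2 then yields $S(J)$ and a base-mapping. We call this a *batch*. The greedy algorithm also gives $S(J\cup J')=S((S(J)\setminus B)\cup J')$. Hence any $J$ can be handled with $O(1+|J|/n)$ batches.

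### 4.1 Determining the optimal perturbations

Let $a$ be a base-mapping of $S=S(J)$. It is a bijection onto $B$. For each $e\in S$, draw an arc from $a(e)$ to every element of $\gamma(e)$. For $v\in B$ define the *label*
$$\omega_v=\min\{c_e: e\in S,\ a(e)\text{ is reachable from }v\},$$
where $v$ is reachable from itself. For $u\notin B$ put $\omega_u=\min_{v\in\gamma(u)}\omega_v$, with $\min\emptyset=+\infty$.

The labels on $B$ are found by searching backwards from the nodes $a(e)$ in increasing order of $c_e$, skipping nodes that already have a label. This takes $O(n\varphi+n\log n)$ time.

**Property 4.1** *(i) An element $e\notin S$ is spanned in $M_B$ by the heavier elements of $S$ if and only if $c_e<\omega_e$.*

*(ii) If $J=E\setminus B$, the following weights solve the inverse matroid problem:*
$$w_v=\omega_v\ \ (v\in B),\qquad w_u=\omega_{a(u)}\ \ (u\in S\setminus B),\qquad w_u=c_u\ \ (u\notin S\cup B).$$

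**Proof.** By the usual alternating path argument, $e$ can replace $e'\in S$ exactly when $a(e')$ is reachable from $\gamma(e)$. These elements $e'$ form with $e$ its circuit in $M_B$, which proves (i).

For (ii), recall that $B$ is optimal for $w$ exactly when $w_u\le w_v$ for all $u\notin B$ and $v\in\gamma(u)$. For $u\in S$ this inequality follows from the arc from $a(u)$ to $v$. For $u\notin S$ it follows from (i) and the optimality of $S$.

The weights on $B\cap S$ are unchanged, and $a$ maps $S\setminus B$ onto $B\setminus S$. For $u\in S\setminus B$, part (i) and the definition of the labels give $c_{a(u)}\le\omega_{a(u)}\le c_u$. The total perturbation is therefore $\sum_{u\in S\setminus B}(c_u-c_{a(u)})$. Any solution $w'$ has $w'_u\le w'_{a(u)}$, so it spends at least $c_u-c_{a(u)}$ on each of these disjoint pairs. □

### 4.2 Proof of Theorem 2.1

For (a) and (b) we use the sampling scheme of [10]. Let $J_0=E\setminus B$, and let $J_{i+1}$ keep each element of $J_i$ with probability $1/2$, up to the level $i^*=\lceil\log(m/n)\rceil$. The set $J_{i^*}$ has expected size at most $n$, and we handle it by batches.

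Suppose that $S(J_{i+1})$ is known. Call $u\in J_i$ *useful* if it is not spanned in $M_B$ by the heavier elements of $B\cup J_{i+1}$. Every element of $S(J_i)\setminus B$ is useful. By Property 4.1(i), the useful elements can be found in $O((|J_i|+n)\varphi+n\log n)$ time.

To count them, reveal $J_{i+1}$ in decreasing order of weight. Each useful element joins $S(J_{i+1})$ with probability $1/2$, and at most $n$ elements join. The expected number of useful elements is thus at most $2n$. So $S(J_i)$ is obtained with $O(1)$ batches in expectation.

The sets $J_i$ have expected total size $O(m)$, and $(i^*+1)n=O(m)$. With Theorem 2.2(a) and Property 4.1(ii), the expected time is
$$O\big(m\varphi+(i^*+1)\,n^2/2^{(\log n)^{1/45}}\big).$$
If $m\le n^3$, then $i^*=O(\log n)$, and this factor is absorbed by changing $1/45$ to $1/50$. If $m>n^3$, then $(i^*+1)n^2=O(m)$. This proves (a). The same argument with Theorem 2.2(b) proves (b).

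For (c), apply $O(m/n)$ batches directly, using Theorem 2.2(c). Property 4.1(ii) needs only the labels on $B$, and hence only the packed $n\times n$ matrix of the circuits of $S$. Transpose this matrix by table lookups on square blocks of side $\Theta(\sqrt{\log n})$, in $O(n^2/\sqrt{\log n})$ time. The backward search then intersects each column with the set of unlabelled nodes, in $O(n^2/\log n)$ time overall. □

## 5 Conclusions

We have shown that the base-matroid optimization problem and the inverse matroid problem can be solved in the time needed to list the fundamental circuits, plus a term smaller than $n^2$ by more than any power of $\log n$. For example, let $m=2n$ and $\varphi=n/\log^{10}n$. The bound of [8] is then $O(n^3)$, the best flow bounds are $m\varphi\log^{O(1)}n$, and Theorem 2.1(a) gives $O(m\varphi)$.

The algorithm is randomized, relies on word operations, and has constants far too large for practical use. It does not improve on the flow algorithms when the total length of the circuits is below $n^{2-\varepsilon}$. We leave open whether the bounds hold deterministically, and whether $O(m\varphi+n^{2-\varepsilon})$ time is possible.

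## References

[1] S. Albers and T. Hagerup. Improved parallel integer sorting without concurrent writing. *Information and Computation* 136, 1997.

[2] K. Bérczi, M. Mendoza-Cadena and J. A. Soto. Subset-constrained inverse matroid optimization. arXiv:2507.00930.

[3] A. Bernstein, J. Blikstad, J. Li, T. Saranurak and T.-W. Tu. Combinatorial maximum flow via weighted push-relabel on shortcut graphs. arXiv:2510.17182.

[4] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. *FOCS* 2022.

[5] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. arXiv:2407.10830.

[6] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song and D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS* 2020.

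[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS* 2022.

[8] M. Dell'Amico, F. Maffioli and F. Malucelli. The base-matroid and inverse combinatorial optimization problems. *Discrete Applied Mathematics* 128, 2003.

[9] T. Feder and R. Motwani. Clique partitions, graph compression and speeding-up algorithms. *Journal of Computer and System Sciences* 51, 1995.

[10] D. R. Karger, P. N. Klein and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM* 42, 1995.

[11] K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. *SODA* 2017.

[12] Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
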